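\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\St}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\begin{frontmatter}

\title{Stiefel-Initialized ReLU Networks of Fixed Width:\\
A Reflected Infinite-Depth Limit and Its Training with Weight Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Residual networks have continuous-depth limits, whereas plain ReLU networks of fixed width die under standard initializations.
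Lee, Kim, and Choi proposed random orthogonal weights that fix the all-ones vector, and observed that accuracy then hardly depends on depth.
This work identifies an infinite-depth limit for their initialization at every fixed width $n\ge3$.
If the $L$ bias-free hidden matrices lie within total Euclidean distance $O(L^{-1/2})$ of initialization, then with high probability the network is uniformly $O(L^{-1/(n+3)})$-close to a linear differential equation reflected at the boundary of a Lorentz cone.
Gaussian weight noise leads to a reflected stochastic equation.
The reflected flows approximate every ReLU network of width $n-1$.
For any fixed number of steps, gradient descent with weight noise and hidden learning rate proportional to $1/L$ converges to gradient descent on the limit model as the depth and the batch size grow.
Finally, for bounded Lipschitz losses, continuous-time Langevin training from a Gaussian perturbation of the initialization approaches the risk of the best ReLU network of width $n-1$.
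This is the Bayes risk when $n$ exceeds the sum of the input and output dimensions.
The same sample size and training time serve all sufficiently large depths, although the time bound is exponential in the inverse temperature.
\end{abstract}

\begin{keyword}
Weight initialization \sep Stiefel manifold \sep Infinite-depth limit \sep Reflected differential equation \sep ReLU activation function
\end{keyword}
\end{frontmatter}

\section{Introduction}

Very deep networks are best understood when they have a limit as the depth grows.
A suitably scaled residual network approaches a differential equation~\cite{chen,thorpe}.
This limit describes what the network can represent~\cite{lilinshen}, where training takes it~\cite{marion}, and how learning rates should change with depth~\cite{yang,bordelon}.
For a plain feed-forward neural network (FFNN) with ReLU activation, the situation is different.
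At fixed width, He, Xavier, and orthogonal initialization produce a dead network with probability tending to one~\cite{lu}.

Lee, Kim, and Choi~\cite{lkc} proposed to draw each layer from the semi-orthogonal matrices that preserve the normalized all-ones vector.
We call this the \emph{Stiefel initialization}.
In their experiments, test accuracy is almost unchanged between $10$ and $100$ layers.
Their analysis of depth is a mean-field approximation at initialization.
It leaves open what these networks become as the depth grows at fixed width, and whether they can still learn nonlinear functions.
The second question is a real concern, since the initialization works by making almost every neuron active.

This paper answers both questions.
After a change of coordinates, each layer is a small linear step followed by the projection onto a randomly rotated orthant.
The intersection of these orthants is a Lorentz cone.
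In the limit, the signal follows a linear differential equation inside this cone, and the combined action of all ReLUs becomes reflection at its boundary.
The reflection turns out to supply all the nonlinearity that is needed.

All results concern a fixed width $n\ge3$ and $L$ square hidden layers without biases.
The contributions are the following.
\begin{enumerate}
\item We prove convergence to the reflected flow at rate $L^{-1/(n+3)}$, simultaneously for all hidden weights within total distance $O(L^{-1/2})$ of initialization (Theorem~\ref{thm:limit}).
\item We show that changing each hidden matrix by $O(1/L)$, and choosing the two outer layers, suffices to approximate any given ReLU network of width $n-1$ (Theorem~\ref{thm:universal}).
\item We prove that finitely many gradient steps with Gaussian weight noise have a limit as the depth and the batch size grow, when the hidden learning rate is $\eta/L$ (Theorem~\ref{thm:gd}). Without noise, even the first gradient can fail to converge (Proposition~\ref{prop:noise}).
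\item For bounded Lipschitz losses, we prove that Langevin training around the initialization competes in test risk with all ReLU networks of width $n-1$ (Theorem~\ref{thm:learn}). The sample size and the time do not grow with depth, but the time bound is exponential in the inverse temperature. With standard initializations, the same training learns nothing as $L\to\infty$ (Proposition~\ref{prop:he}).
\end{enumerate}

\subsection*{Notations}

Let $\xi_m=m^{-1/2}(1,\dots,1)^T\in\R^m$ and $\xi=\xi_n$.
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.
For a random vector, $\|X\|_p=(\E\|X\|^p)^{1/p}$.
Inputs lie in the closed unit ball $\cX\subset\R^d$, outputs lie in $\R^k$, and $\bar x=(x,1)\in\R^{d+1}$.
Constants $c,C>0$ may change from line to line and may depend on $n,d,k$ and on the Lipschitz constant of the loss.
Further dependence is indicated where it occurs.
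No constant depends on the depth $L\ge2$.

\section{Preliminaries}

\subsection{Basic Concepts}

We consider the FFNN
\begin{equation}\label{eq:net}
x^0=\relu(E\bar x),\qquad
x^\ell=\relu(W_\ell x^{\ell-1})\quad(1\le\ell\le L),\qquad
f(x)=W_{\rm out}x^L,
\end{equation}
with $E\in\R^{n\times(d+1)}$, $W_\ell\in\R^{n\times n}$, and $W_{\rm out}\in\R^{k\times n}$.
The initialization of~\cite{lkc} samples from
\[
\St_{m,n}=\{W\in\R^{m\times n}:WW^T=I_m,\ W\xi_n=\xi_m\}.
\]
The set $\St_{n,n}$ is a compact group, and the sampler of~\cite{lkc} produces its Haar measure.
Accordingly, the initial hidden weights $W_1^0,W_2^0,\dots$ are independent Haar elements of $\St_{n,n}$.
The network of depth $L$ uses the first $L$ of them.

\subsection{Prior Works}

Depth limits that include training are known for residual networks~\cite{thorpe,marion,yang,bordelon}.
The closest model is that of Zhang and Schaeffer~\cite{zhang}.
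They observed that a residual network with a ReLU after each addition discretizes a differential inclusion on the fixed orthant $\R^n_+$.
In the present setting there are no skip connections, and the weights are dense and far from the identity.
The constraint set is curved, and it appears only in the limit.

Without skip connections, a nondegenerate limit at initialization can be obtained by making the activation increasingly linear while width and depth grow together~\cite{lnr}.
Hu et al.~\cite{hu} proved that orthogonal initialization permits training at a width independent of depth, for linear networks.
Lee, Choi, Ryu, and No~\cite{lcrn} proved trainability of deep narrow ReLU networks from a specially constructed initialization, in a neural tangent kernel regime.
The present results keep the usual ReLU and do not linearize the network in its parameters.

Several tools used below are classical.
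Successive and random projections onto convex sets are studied in~\cite{gubin,nedic}.
Our comparison of a projection scheme with a reflected equation follows the monotonicity method of Moreau~\cite{moreau}, Tanaka~\cite{tanaka}, and S{\l}omi\'nski~\cite{slominski}.
The additional difficulty is that no layer projects onto the limiting set.
Gaussian smoothing of nonsmooth objectives is treated in~\cite{nesterov}.
The analysis of Langevin training through its Gibbs measure follows~\cite{raginsky,suzuki}, and the time-uniform generalization argument is due to Harel et al.~\cite{harel}.

\section{Methodology}

\subsection{Layers as Projections onto Rotated Orthants}

Set $R_0=I$ and $R_\ell=W_\ell^0\cdots W_1^0$.
By invariance of the Haar measure, $R_1,R_2,\dots$ are again independent and Haar distributed.
Any choice of weights can be written uniquely as
\begin{equation}\label{eq:coord}
W_\ell=W_\ell^0+R_\ell\Delta_\ell R_{\ell-1}^T,\qquad W_{\rm out}=VR_L^T .
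\end{equation}
In the coordinates $z_\ell=R_\ell^Tx^\ell$, the network \eqref{eq:net} becomes
\begin{equation}\label{eq:scheme}
z_\ell=P_\ell\bigl(z_{\ell-1}+\Delta_\ell z_{\ell-1}\bigr),\qquad f(x)=Vz_L,
\end{equation}
where $P_\ell z=R_\ell^T\relu(R_\ell z)$.
This is the Euclidean projection onto the orthant $R_\ell^T\R^n_+$.
In particular, $P_\ell$ is $1$-Lipschitz and fixes the origin.

Each row of $R_\ell$ is uniformly distributed on the $(n-2)$-dimensional sphere
\[
\cA=\{a\in\R^n:\|a\|=1,\ \ip a\xi=n^{-1/2}\}.
\]
Write $z=m\xi+u$ with $u\perp\xi$, put $\kappa=\sqrt{1-1/n}$, and define
\[
g(z)=\max_{a\in\cA}\bigl(-\ip az\bigr)=\kappa\|u\|-\frac m{\sqrt n},
\qquad
\Gamma(z)=\max\{\kappa\|z\|-m,\,0\}.
\]
All rotated orthants contain the Lorentz cone
\begin{equation}\label{eq:cone}
\cC=\{z:m\ge\sqrt{n-1}\,\|u\|\}=\{g\le0\}=\{\Gamma=0\}.
\end{equation}
It consists of the vectors whose entries have mean at least $\sqrt{n-1}$ times their standard deviation.

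\begin{lemma}\label{lem:geom}
The following statements hold.
\begin{enumerate}
\item[(i)] For $z\notin\cC$, the numbers $g(z)$, $\Gamma(z)$, and $\dist(z,\cC)$ agree up to constant factors.
\item[(ii)] If $a_*$ attains the maximum defining $g(z)$, then for every $a\in\cA$,
\[
-\ip az=g(z)-\frac{\|u\|}{2\kappa}\,\|a-a_*\|^2 .
\]
\item[(iii)] For all $z$ and $\ell$, $\ \Gamma(P_\ell z)\le\Gamma(z)-n^{-1/2}\|P_\ell z-z\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\varphi_0=\arcsin n^{-1/2}$, and let $\varphi\in(\varphi_0,\pi]$ be the angle between $z$ and $\xi$.
After division by $\|z\|$, the three numbers are $\sin(\varphi-\varphi_0)$, $\cos\varphi_0-\cos\varphi$, and $\sin\min\{\varphi-\varphi_0,\pi/2\}$.
Each is comparable to $\varphi-\varphi_0$.

(ii) The case $u=0$ is immediate.
Otherwise write $a=n^{-1/2}\xi+\kappa w$ with a unit vector $w\perp\xi$.
Then $a_*$ corresponds to $w_*=-u/\|u\|$, and $\ip w{w_*}=1-\|a-a_*\|^2/(2\kappa^2)$.

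(iii) Suppose that $P_\ell z\ne z$.
Then $P_\ell z-z=\sum_j\lambda_ja_j$, where the $a_j$ are the rows of $R_\ell$ and $\lambda_j\ge0$.
Hence
\[
\ip\xi{P_\ell z-z}=n^{-1/2}\sum_j\lambda_j\ge n^{-1/2}\|P_\ell z-z\|.
\]
Since $\|P_\ell z\|\le\|z\|$, the function $\kappa\|\cdot\|-\ip\xi\cdot$ decreases by at least this amount.
It remains nonnegative: points where it is negative are interior to $\cC$, whereas $P_\ell z$ is on the boundary of an orthant containing $\cC$.
\end{proof}

\begin{proposition}\label{prop:phi}
Almost surely, $\Phi(z)=\lim_{\ell\to\infty}P_\ell\cdots P_1z$ exists and belongs to $\cC$ for every $z\in\R^n$.
The map $\Phi$ is $1$-Lipschitz and fixes every point of $\cC$, and
\begin{equation}\label{eq:tail}
\|\Phi(z)-P_\ell\cdots P_1z\|\le\sqrt n\,\Gamma(P_\ell\cdots P_1z).
\end{equation}
\end{proposition}
\begin{proof}
Summing Lemma~\ref{lem:geom}(iii) shows that the orbit has finite length and gives \eqref{eq:tail}.
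Almost surely, every $a\in\cA$ is a subsequential limit of the first rows of the $R_\ell$.
The first row of $R_\ell$ has nonnegative inner product with $P_\ell\cdots P_1z$, so $\ip a{\Phi(z)}\ge0$.
The remaining properties are inherited from the $P_\ell$.
\end{proof}

\subsection{The Reflected Flow}

Let $A\in L^2([0,1];\R^{n\times n})$ and $\sigma\in[0,1]$.
Let $B$ be an $n\times n$ matrix of independent standard Brownian motions, independent of the initialization, and set
\[
H_s=\int_0^sA(s')\,ds'+\sigma B_s .
\]
The limit model is the It\^o equation
\begin{equation}\label{eq:sde}
dZ_s=(dH_s)\,Z_s+\nu_s\,d\Lambda_s,\qquad Z_s\in\cC,\qquad 0\le s\le1.
\end{equation}
Here $\Lambda$ is continuous and nondecreasing with $\Lambda_0=0$.
For $d\Lambda$-almost every $s$, the vector $\nu_s$ is a unit inward normal at $Z_s$, which means that $\ip{\nu_s}{y-Z_s}\ge0$ for all $y\in\cC$.

A normally reflected equation in a convex domain has a unique strong solution if its coefficients are Lipschitz and of linear growth, uniformly in time~\cite[Theorem~4.1]{tanaka}.
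This applies to \eqref{eq:sde} after the deterministic time change $s\mapsto\int_0^s(1+\|A\|)$.
Since $\cC$ is a cone containing the ball of radius $n^{-1/2}$ around $\xi$,
\begin{equation}\label{eq:normal}
\ip{\nu_s}{Z_s}=0,\qquad
\ip{\nu_s}{\xi}\ge n^{-1/2},\qquad
-\ip{\nu_s}{y-Z_s}\le\dist(y,\cC)\quad(y\in\R^n).
\end{equation}
Pairing \eqref{eq:sde} with $\xi$ therefore gives
\begin{equation}\label{eq:local}
\Lambda_1\le\sqrt n\,\Bigl\|Z_1-Z_0-\int_0^1(dH_s)Z_s\Bigr\| .
\end{equation}

Networks of all depths can now be described by one parameter $h=(E,A,V)$ in the Hilbert space
\[
\cH=\R^{n\times(d+1)}\times L^2([0,1];\R^{n\times n})\times\R^{k\times n}.
\]
Let $G_{\rm in}$ and $G_{\rm out}$ be standard Gaussian matrices, independent of each other and of everything above.
Run \eqref{eq:scheme} with
\[
z_0=\relu\bigl((E+\sigma G_{\rm in})\bar x\bigr),\qquad \Delta_\ell=H_{\ell/L}-H_{(\ell-1)/L},
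\]
and run \eqref{eq:sde} from $Z_0=\Phi(z_0)$.
Define
\begin{equation}\label{eq:F}
F_L^\sigma(x;h)=(V+\sigma G_{\rm out})z_L,\qquad
F_\infty^\sigma(x;h)=(V+\sigma G_{\rm out})Z_1 .
\end{equation}
Thus $F^0_L$ is an ordinary network \eqref{eq:net}.
The network $F_L^\sigma$ is obtained from it by adding independent Gaussian noise of variance $\sigma^2/L$ to each hidden weight and $\sigma^2$ to each outer weight.

Initialization corresponds to $h_0=(E^0,0,V^0)$, where $E^0$ and $V^0$ are arbitrary fixed matrices.
If $W_{\rm out}^0$ is sampled from $\St_{k,n}$ as in~\cite{lkc}, then $V^0=W^0_{\rm out}R_L$ is independent of the hidden weights and its law does not depend on $L$.
That case is covered by conditioning on $V^0$.

Every network of depth $L$ equals $F_L^0(\cdot\,;h)$ with $A=L\Delta_\ell$ on $I_\ell=[(\ell-1)/L,\ell/L)$.
Under this identification,
\begin{equation}\label{eq:metric}
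\|h-h_0\|^2=\|E-E^0\|^2+L\sum_{\ell=1}^L\|W_\ell-W_\ell^0\|^2+\|W_{\rm out}-W_{\rm out}^0\|^2 .
\end{equation}

\section{Theoretical properties}

This section proves that the networks converge to the reflected flow, and then examines what the flow can represent.
The norms $\|\cdot\|_p$ refer to the Gaussian noise only, with the initialization held fixed.

\subsection{Convergence as the Depth Grows}

\begin{lemma}\label{lem:moment}
Let $p\ge2$, $\|A\|_{L^2}\le\rho$, and $\|z_0\|\le1$.
With constants depending on $p$ and $\rho$, the following hold.
\begin{enumerate}
\item[(i)] An adapted sequence with $\|v_j\|\le\|(I+\Delta_j)v_{j-1}\|$ for $\ell<j\le L$ satisfies $\|v_j\|_p\le C\|v_\ell\|_p$.
This applies to an orbit of \eqref{eq:scheme} and to the difference of two orbits.
\item[(ii)] $\|z_{\ell+j}-P_{\ell+j}\cdots P_{\ell+1}z_\ell\|_p\le C\sqrt{j/L}$ whenever $\ell+j\le L$.
\item[(iii)] If $z^\circ$ is the orbit with the same $A$ and $z_0$ but without noise, then $\|z_L-z_L^\circ\|_p\le C\sigma$.
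\end{enumerate}
\end{lemma}
\begin{proof}
If $\E[Y\mid X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$.
Indeed, $\lambda\mapsto\|X+\lambda Y\|_p^2$ has derivative zero at $0$, and H\"older's inequality bounds its second derivative by $2(p-1)\|Y\|_p^2$.
Consequently, if $X$ and $Y$ are determined by the first $j-1$ layers,
\begin{equation}\label{eq:smooth}
\|X+\sigma(B_{j/L}-B_{(j-1)/L})Y\|_p^2\le\|X\|_p^2+C\sigma^2L^{-1}\|Y\|_p^2 .
\end{equation}
Let $\alpha_j=\int_{I_j}\|A\|$.
The sum of $i$ consecutive terms $\alpha_j$ is at most $\rho\sqrt{i/L}$.

For (i), \eqref{eq:smooth} gives $\|v_j\|_p^2\le((1+\alpha_j)^2+C/L)\|v_{j-1}\|_p^2$, and the product of these factors is bounded.
In particular, $\|z_j\|_p\le C$.

For (ii), call the left side $e_j$.
Since the projections are $1$-Lipschitz, $e_j^2\le(e_{j-1}+C\alpha_{\ell+j})^2+C/L$.
Induction gives $e_j\le C\sum_{i=1}^j\alpha_{\ell+i}+\sqrt{Cj/L}$.

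For (iii), the numbers $e_j=\|z_j-z_j^\circ\|_p$ satisfy $e_0=0$ and $e_j^2\le(1+\alpha_j)^2e_{j-1}^2+C\sigma^2/L$.
\end{proof}

The next lemma shows that short blocks of layers pull every point toward $\cC$.
Set
\[
r=L^{-1/(n+2)},\qquad M=\lceil Lr^4\log^2L\rceil,
\]
so that $\sqrt{M/L}\le Cr^2\log L$ and $Mr^{n-2}\ge\log^2L$.
Let $\Omega_L$ be the event that Proposition~\ref{prop:phi} holds and that, for every $0\le\ell\le L-M$, the first rows of $R_{\ell+1},\dots,R_{\ell+M}$ form an $r$-net of $\cA$.

\begin{lemma}\label{lem:window}
We have $\mathbb P(\Omega_L)\ge1-CL^{-2}$.
On $\Omega_L$, for all $z\in\R^n$ and $0\le\ell\le L-M$,
\[
\Gamma(P_{\ell+M}\cdots P_{\ell+1}z)\le(1-c)\Gamma(z)+r^2\|z\| .
\]
\end{lemma}
\begin{proof}
Cover $\cA$ by at most $Cr^{-(n-2)}\le CL$ caps of radius $r/2$.
A given block misses a given cap with probability at most $\exp(-cMr^{n-2})\le\exp(-c\log^2L)$.
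A union bound proves the first claim.

For the second, we may assume that $z\notin\cC$.
Some layer in the block has a row $a$ within distance $r$ of $a_*$.
By Lemma~\ref{lem:geom}(ii), $-\ip az\ge g(z)-r^2\|z\|$.
After that layer, the orbit has nonnegative inner product with $a$.
It has therefore traveled a distance of at least $g(z)-r^2\|z\|$.
Parts (iii) and (i) of Lemma~\ref{lem:geom} complete the proof.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $n\ge3$ and $\rho>0$.
On $\Omega_L$, for all $\|A\|_{L^2}\le\rho$, $\sigma\in[0,1]$, and $z_0\in\R^n$, the solution of \eqref{eq:sde} with $Z_0=\Phi(z_0)$ satisfies
\begin{equation}\label{eq:rate}
\|z_L-Z_1\|_2\le C_\rho L^{-1/(n+3)}\|z_0\| .
\end{equation}
Consequently, on $\Omega_L$,
\begin{equation}\label{eq:rateF}
\sup_{\|h\|\le\rho}\ \sup_{\sigma\in[0,1]}\ \sup_{x\in\cX}\
\|F_L^\sigma(x;h)-F_\infty^\sigma(x;h)\|_2\le C_\rho L^{-1/(n+3)} .
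\end{equation}
\end{theorem}
\begin{proof}
By homogeneity, it suffices to prove the bound $C_\rho L^{-1/(n+3)}$ when $\|z_0\|\le1$.
Fix $p=(n+2)(n+3)$, and let constants depend on $\rho$.

\smallskip
\noindent\emph{Step 1: moments of the limit.}
By \eqref{eq:normal}, It\^o's formula for $\|Z_s\|^4$ has no reflection term.
Localization and Gronwall's inequality give $\sup_s\|Z_s\|_4\le C$.
Then \eqref{eq:local} gives $\|\Lambda_1\|_2\le C$.
Since $\|z_L\|_2\le C$ as well, we may assume that $L$ is large.

\smallskip
\noindent\emph{Step 2: the network stays near the cone.}
Suppose that $z_0\in\cC$.
The function $\Gamma$ is $2$-Lipschitz, so Lemmas~\ref{lem:moment} and~\ref{lem:window} give
\[
\|\Gamma(z_{\ell+M})\|_p\le(1-c)\|\Gamma(z_\ell)\|_p+Cr^2\log L .
\]
All projections fix $z_0$, so Lemma~\ref{lem:moment}(ii) gives $\|\Gamma(z_\ell)\|_p\le Cr^2\log L$ for $\ell<M$.
The recursion extends this bound to all $\ell\le L$.

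Interpolate the orbit by
\[
\hat z_s=z_{\ell-1}+(H_s-H_{(\ell-1)/L})z_{\ell-1}\quad(s\in I_\ell),\qquad \hat z_1=z_L .
\]
Then $\bigl\|\sup_{s\in I_\ell}\|\hat z_s-z_{\ell-1}\|\bigr\|_p\le CL^{-1/2}\le Cr^2$.
Summing $p$-th moments over the layers and using Lemma~\ref{lem:geom}(i), we find that $D=\sup_s\dist(\hat z_s,\cC)$ satisfies
\begin{equation}\label{eq:D}
\|D\|_2\le\|D\|_p\le CL^{1/p}r^2\log L\le CL^{-2/(n+3)} .
\end{equation}

\smallskip
\noindent\emph{Step 3: comparison.}
Still assume that $z_0\in\cC$, so that $Z_0=z_0$.
At $s=\ell/L$, the process $\hat z$ jumps by an application of $P_\ell$.
This does not increase $\|\hat z-Z\|$, because $P_\ell$ fixes $Z_s\in\cC$.
For $s\in I_\ell$, It\^o's formula gives
\[
d\|\hat z_s-Z_s\|^2
=2\ip{\hat z_s-Z_s}{(dH_s)(z_{\ell-1}-Z_s)}
+n\sigma^2\|z_{\ell-1}-Z_s\|^2ds
-2\ip{\hat z_s-Z_s}{\nu_s}\,d\Lambda_s .
\]
By \eqref{eq:normal}, the last term is at most $2D\,d\Lambda_s$.
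The stochastic integral has mean zero by the fourth moment bounds.
Thus $e(s)=\E\|\hat z_s-Z_s\|^2$ satisfies
\[
e(s)\le C\int_0^s\bigl(1+\|A(s')\|\bigr)\bigl(e(s')+L^{-1}\bigr)\,ds'+2\|D\|_2\|\Lambda_1\|_2 .
\]
Gronwall's inequality and \eqref{eq:D} give $e(1)\le CL^{-2/(n+3)}$.

\smallskip
\noindent\emph{Step 4: arbitrary starting points.}
Let $z'$ be the orbit of \eqref{eq:scheme} from $\Phi(z_0)$.
Take $L_1=M\lceil C_1\log L\rceil$ with a large constant $C_1$; then $L_1\le L$ for large $L$.
Iterating Lemma~\ref{lem:window} and applying \eqref{eq:tail} gives $\|P_{L_1}\cdots P_1z_0-\Phi(z_0)\|\le Cr^2$.
Lemma~\ref{lem:moment}(i), followed by part (ii) for both orbits, now yields
\[
\|z_L-z_L'\|_2\le C\|z_{L_1}-z'_{L_1}\|_2\le C\bigl(r^2+\sqrt{L_1/L}\bigr)\le CL^{-1/(n+3)} .
\]
Step 3 applies to $z'$, and \eqref{eq:rate} follows.
Conditioning on $G_{\rm in}$ and $G_{\rm out}$ gives \eqref{eq:rateF}.
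\end{proof}

The event $\Omega_L$ does not depend on $h$.
For $\sigma=0$, the theorem therefore applies to weights that depend on the initialization and the data in any way, as long as \eqref{eq:metric} is bounded.
This includes any fixed number of ordinary backpropagation steps for a Lipschitz loss, with learning rate $\eta/L$ in the hidden layers and $\eta$ in the outer layers.
Indeed, if $\|h\|\le\rho$, then $\prod_\ell(1+\|\Delta_\ell\|)\le e^\rho$.
Each layer then has gradient norm at most $C_\rho$, and one step moves $h$ by at most $\eta C_\rho$.

\begin{remark}\label{rem:rate}
An exponent of order $1/n$ is unavoidable in \eqref{eq:rate}.
The $nL$ rows of $R_1,\dots,R_L$ miss some cap of $\cA$ of radius $cL^{-1/(n-2)}$.
By Lemma~\ref{lem:geom}(ii), all of $P_1,\dots,P_L$ then fix some unit vector $z_0$ with $g(z_0)\ge cL^{-2/(n-2)}$.
Taking $A=0$ and $\sigma=0$ shows that the exponent cannot exceed $2/(n-2)$.
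\end{remark}

\begin{remark}
The cone explains the constraint chosen in~\cite{lkc}.
For a closed subgroup of the orthogonal group, consider the intersection of the orthants rotated by its elements.
If this intersection has an interior point, averaging that point over the group gives a fixed vector with positive entries.
Conversely, if the group fixes a unit vector $v$ with positive entries, the intersection contains the ball of radius $\min_jv_j$ around $v$.
This radius is largest exactly when $v=\xi$.
\end{remark}

\subsection{Expressive Power of the Limit}

Equation \eqref{eq:sde} is linear in the interior of $\cC$.
Nevertheless, it can imitate ReLU networks with arbitrary weights, at the cost of one neuron in width.

\begin{theorem}\label{thm:universal}
Let $n\ge3$, and let $f:\R^d\to\R^k$ be a ReLU network with biases, of any depth, whose hidden widths are at most $n-1$.
For every $\varepsilon>0$ there is a deterministic $h=(E,A,V)$, with $A$ bounded and $E\bar x\in\cC$ on $\cX$, such that
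\[
\sup_{x\in\cX}\|F_\infty^0(x;h)-f(x)\|\le\varepsilon .
\]
Hence, for all large $L$, on $\Omega_L$ there is a network \eqref{eq:net} within $2\varepsilon$ of $f$ on $\cX$ with
\[
\max_\ell\|W_\ell-W_\ell^0\|\le C_{f,\varepsilon}/L .
\]
If $n\ge d+k+1$, the same holds for every continuous $f:\cX\to\R^k$.
\end{theorem}
\begin{proof}
\emph{Step 1: reflection in a half-space.}
Let $q=n-1\ge2$ and $\mathbb H=\{y\in\R^q:y_1\ge0\}$.
Write $P_+$ for the projection onto $\mathbb H$, and $e_1$ for the first coordinate vector.

Pad all hidden layers of $f$ to width $q$.
After an arbitrarily small perturbation, the affine maps between hidden layers are invertible.
Going through the layers in order and exchanging two neurons when needed, we can make their determinants positive.
Moreover, the ReLU on $\R^q$ is a composition of $q$ maps $O^{-1}P_+O$ with rotations $O$.
We may thus assume that
\[
f=T'\circ(P_+S_J)\circ\cdots\circ(P_+S_1)\circ T,
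\]
where $T,T'$ are affine and the $S_j$ are affine bijections of positive determinant.
By absorbing a translation into $S_1$, we also arrange that $(Tx)_1\ge1$ on $\cX$.

Consider equations of the form
\begin{equation}\label{eq:half}
\dot y=K(s)y+w(s)+\lambda(s)e_1,\qquad y\in\mathbb H,\quad\lambda\ge0,\quad\lambda y_1=0,
\end{equation}
with bounded coefficients $K$ and $w$.
Each map $P_+S_j$, restricted to a compact set $Y\subset\mathbb H$, is the flow of such an equation.
To see this, join the identity to $S_j$ by a smooth path $S^{(s)}$ of affine bijections.
Choose $\theta>0$ with $S^{(s)}Y+\theta e_1\subset\mathbb H$ for all $s$.
First translate by $\theta e_1$.
Then follow $s\mapsto S^{(s)}y+\theta e_1$, which solves an affine equation.
Finally, apply the drift $-\theta e_1$ for unit time.
Reflection occurs only in the last phase, and the endpoint is $P_+S_jy$.

Concatenating these flows and rescaling time gives one equation \eqref{eq:half} on $[0,1]$ such that $y(0)=Tx$ implies $T'y(1)=f(x)$.
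Its solutions are bounded uniformly in $x\in\cX$.

\smallskip
\noindent\emph{Step 2: transfer to the cone.}
Constants in this step depend on the above construction, but not on the small parameter $\tau>0$.
Choose a unit vector $v\in\partial\cC$ and $a\in\cA$ with $\ip av=0$.
Let $Q:\R^q\to v^\perp$ be a linear isometry with $Qe_1=a$.
Set
\[
E\bar x=v+\tau QTx,\qquad A=QKQ^T+\tau Qwv^T,\qquad \zeta_s=v+\tau Qy(s).
\]
Then $\dot\zeta=A\zeta+\tau\lambda a$.
The function $g$ is smooth near $v$, with $g(v)=0$ and $\nabla g(v)=-a$.
Hence $g(\zeta_s)=-\tau y_1(s)+O(\tau^2)$.
For small $\tau$, it follows that
\[
\zeta_0=E\bar x\in\cC,\qquad \dist(\zeta_s,\cC)\le C\tau^2 .
\]
Both the ReLU and $\Phi$ fix $\cC$, so the flow defining $F^0_\infty(x;h)$ starts at $Z_0=\zeta_0$.

Since $v\in\cC$, reflection does not increase $\|Z_s-v\|$.
Since $\|A\|\le C$ and $\|Av\|\le C\tau$, Gronwall's inequality gives $\|Z_s-v\|\le C\tau$.
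Thus $\|AZ_s\|\le C\tau$, and \eqref{eq:local} gives $\Lambda_1\le C\tau$.

When $\lambda(s)>0$, we have $\ip a{\zeta_s}=0\le\ip a{Z_s}$.
Together with \eqref{eq:normal}, this shows that
\[
d\|\zeta_s-Z_s\|^2\le C\|\zeta_s-Z_s\|^2ds+C\tau^2d\Lambda_s .
\]
Therefore $\|\zeta_1-Z_1\|\le C\tau^{3/2}$.
Let $V$ be the linear map with $V(v+\tau Qy)=T'y$ for all $y\in\R^q$.
Then $\|V\|\le C/\tau$, so $\|VZ_1-f(x)\|\le C\tau^{1/2}$ on $\cX$.
Taking $\tau$ small proves the first claim.

The second claim follows from Theorem~\ref{thm:limit} and $\|\Delta_\ell\|\le\sup_s\|A(s)\|/L$.
For the last, we use the theorem of Hanin and Sellke~\cite[Theorem~1]{hanin}: ReLU networks of width $d+k$ are uniformly dense in the continuous maps from a cube in $\R^d$ to $\R^k$.
\end{proof}

\section{Statistical properties}

We now turn to training on examples $(x_i,y_i)_{i=1}^N$ with $x_i\in\cX$.
The loss $\psi(\cdot,y)$ is assumed to be continuously differentiable and Lipschitz, uniformly in $y$.
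Cross-entropy is an example.

\subsection{Depth Limit of Gradient Descent}

Fix $\sigma\in(0,1]$ and $\eta>0$, and start exactly at the initialization $h_0$.
At each step, draw $b$ independent pairs, each consisting of a uniformly chosen example and a copy of the weight noise in \eqref{eq:F}.
Backpropagate through each noisy network and average the $b$ gradients.
Then update the noise-free weights, with learning rate $\eta/L$ in the hidden layers and $\eta$ in the outer layers.
Denote the iterates by $h^L_t\in\cH$.
For $L\le\infty$, let
\[
U_L(h)=\frac1N\sum_{i=1}^N\psi\bigl(F_L^\sigma(x_i;h),y_i\bigr),\qquad J_L(h)=\E\,U_L(h),
\]
where the expectation is over the weight noise.
By \eqref{eq:metric}, the algorithm is stochastic gradient descent on $J_L$ in $\cH$ with step size $\eta$.

\begin{theorem}\label{thm:gd}
Let $n\ge3$ and $\sigma\in(0,1]$.
For almost every initialization, $J_\infty$ is differentiable and its gradient is Lipschitz on bounded sets.
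Define $h_{t+1}=h_t-\eta\nabla J_\infty(h_t)$.
For every $T$ there is a constant $C_T$, depending also on $\eta$, $\sigma$, and $\|h_0\|$ but not on $L$, $N$, or $b$, with the following property.
Let $\delta\in(0,1)$, and suppose that
\[
\varepsilon:=C_T\bigl(L^{-1/(n+3)}+(b\delta)^{-1/2}\bigr)\le1 .
\]
Then, on $\Omega_L$, with probability at least $1-\delta$ over the batches, for all $t\le T$,
\[
\|h_t^L-h_t\|\le\varepsilon,\qquad
\sup_{x\in\cX}\|F_L^0(x;h_t^L)-F_\infty^0(x;h_t)\|\le\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $\|h\|\le\rho$ and $L<\infty$.
The network is continuous and piecewise polynomial in its weights, and backpropagation gives its gradient almost everywhere.
The Jacobian from layer $\ell$ to layer $L$ is a product of matrices $\Pi_j(I+\Delta_j)$, where $\Pi_j$ is the orthogonal projection onto the span of the active rows of $R_j$.
Lemma~\ref{lem:moment}(i), applied to the columns, bounds all moments of this product.
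The $A$-component of the gradient has squared norm $L^{-1}\sum_\ell\|\nabla_{W_\ell}\psi\|^2$.
H\"older's inequality therefore gives, for each example,
\begin{equation}\label{eq:var}
\E\bigl\|\nabla_h\psi(F_L^\sigma(x_i;h),y_i)\bigr\|^2\le C_\rho .
\end{equation}
In particular, $\|\nabla J_L(h)\|\le C_\rho$.
Integrating along segments gives $\|U_L(h)-U_L(\tilde h)\|_2\le C_\rho\|h-\tilde h\|$ on the ball of radius $\rho$.

For $h'=(E',A',V')\in\cH$, the variable
\[
\cG(h')=\ip{G_{\rm in}}{E'}+\int_0^1\ip{A'(s)}{dB_s}+\ip{G_{\rm out}}{V'}
\]
is centered Gaussian with variance $\|h'\|^2$.
For $L\le\infty$, define $\Psi_L(h)\in\cH$ by
\[
\ip{\Psi_L(h)}{h'}=\sigma^{-1}\E[U_L(h)\cG(h')].
\]
For finite $L$, we have $\Psi_L=\nabla J_L$.
Indeed, if $A'$ is constant on each $I_\ell$, this is Gaussian integration by parts in finitely many variables.
If $h'$ is orthogonal to all such directions, then $J_L$ is constant along $h'$ and $\cG(h')$ is independent of $U_L(h)$, so both sides vanish.

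By the Cauchy--Schwarz inequality, $\Psi_L$ is $C_\rho/\sigma$-Lipschitz on the ball.
On $\Omega_L$, the same inequality and \eqref{eq:rateF} give
\begin{equation}\label{eq:grad}
\sup_{\|h\|\le\rho}\|\nabla J_L(h)-\Psi_\infty(h)\|\le C_\rho\sigma^{-1}L^{-1/(n+3)} .
\end{equation}
By the Borel--Cantelli lemma, $\Omega_L$ holds almost surely for all large $L$.
Thus $J_L\to J_\infty$ and $\nabla J_L\to\Psi_\infty$ uniformly on bounded sets.
It follows that $\nabla J_\infty=\Psi_\infty$, with the same bounds.
In particular, $1+\max_{t\le T}\|h_t\|$ is at most a deterministic number $\rho$.

Let $d_t=\|h_t^L-h_t\|$, and let $\chi_t$ be the sampling error of the gradient at step $t$.
As long as $d_t\le1$,
\[
d_{t+1}\le(1+\eta C_\rho/\sigma)d_t+\eta C_\rho\sigma^{-1}L^{-1/(n+3)}+\eta\|\chi_t\| ,
\]
and by \eqref{eq:var} the conditional second moment of $\chi_t$ is at most $C_\rho/b$.
With probability at least $1-\delta$, all these errors for $t<T$ have norm at most $(C_\rho T/(b\delta))^{1/2}$.
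Induction from $d_0=0$ gives the first estimate; the condition $\varepsilon\le1$ keeps $d_t\le1$ throughout.

Finally, $F_L^0(x;\cdot)$ is $C_\rho$-Lipschitz on the ball, because the projections are $1$-Lipschitz and $\prod_\ell(1+\|\Delta_\ell\|)\le e^\rho$.
The second estimate follows from \eqref{eq:rateF} after enlarging $C_T$.
\end{proof}

Thus one value of $\eta$ gives asymptotically the same trained function at all large depths.
The hidden layers take part in this limit.
For example, replacing $A$ by $A+\lambda I$ multiplies $F_\infty^\sigma$ by $e^\lambda$.
Unless $J_\infty$ is stationary under this rescaling of the output, the first step changes $A$ by an amount of order one.

The weight noise cannot simply be removed from Theorem~\ref{thm:gd}.

\begin{proposition}\label{prop:noise}
Let $n\ge3$, $V^0=\xi^T$, and $z_0=\relu(E^0\bar x)\notin\cC$.
Almost surely, the sequence $\|\nabla_AF_L^0(x;h_0)\|_{L^2}$ has no limit as $L\to\infty$.
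\end{proposition}
\begin{proof}
Normalize $\|z_0\|=1$, and call layer $\ell$ \emph{cutting} if $z_\ell\ne z_{\ell-1}$.
We have $\ip\xi{z_\ell}\ge\ip\xi{z_0}\ge n^{-1/2}$, so $\|z_\ell\|^2$ decreases to a number $\theta>0$.
Moreover,
\[
\|\nabla_AF_L^0\|_{L^2}^2=\frac1L\sum_{\ell=1}^L\|\Pi_\ell\cdots\Pi_L\xi\|^2\,\|z_{\ell-1}\|^2 .
\]
If layer $L$ is cutting, this is at most $(1-1/n)\theta+o(1)$.
If $L=2n\ell$ and no layer in $(\ell,L]$ is cutting, it is at least $(1-1/(2n))\theta$.
We show that both cases occur infinitely often.

By the equality case of the Cauchy--Schwarz inequality, a vector in $\cC$ with a zero entry has all its other entries equal.
Applying this to $R_\ell z_\ell\neq0$ shows that layer $\ell$ can bring the orbit into $\cC$ only if some row of $R_\ell$ lies in the span of $\xi$ and $z_{\ell-1}$.
This has probability zero.
Hence $z_\ell\notin\cC$ for all $\ell$, and Proposition~\ref{prop:phi} forces infinitely many cutting layers.

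Let $Y_\ell=\Gamma(z_\ell)^{(n-2)/2}$, which is nonincreasing.
Since $z_\ell\notin\cC$, its component orthogonal to $\xi$ has norm at least $1/n$.
By Lemma~\ref{lem:geom}, given the first $\ell$ layers, the next is cutting with probability at most $CY_\ell$.
With probability at least $cY_\ell$, it has a row with $\|a-a_*\|^2\le g(z_\ell)/2$, in which case $Y_{\ell+1}\le(1-c)Y_\ell$.
Therefore $\E Y_{\ell+1}\le\E Y_\ell-c(\E Y_\ell)^2$, and $\E Y_\ell\le C/\ell$.

Fatou's lemma gives $\liminf_\ell\ell Y_\ell<\infty$ almost surely.
Thus the conditional probability, given the first $\ell$ layers, that $(\ell,2n\ell]$ has no cutting layer has positive limit superior.
By L\'evy's zero--one law, these events occur infinitely often.
\end{proof}

\subsection{Learning Uniformly in the Depth}

Theorem~\ref{thm:gd} does not say that gradient descent finds a good predictor.
For Langevin training, this can be proved.
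Assume now that $0\le\psi\le1$, as for half the squared distance between softmax probabilities and a one-hot label.
Let the examples be independent samples from an arbitrary distribution $\mathcal D$ with inputs in $\cX$.
Write $\widehat\cR$ for the empirical risk and $\cR(f)=\E_{\mathcal D}\,\psi(f(x),y)$ for the population risk.

The hidden layers evolve by
\begin{equation}\label{eq:langevin}
dW_\ell=-\frac\eta L\nabla_{W_\ell}\widehat\cR\,dt-(W_\ell-W_\ell^0)\,dt+\sigma\sqrt{\frac2L}\,d\widetilde B_\ell ,
\end{equation}
where the $\widetilde B_\ell$ are independent matrix Brownian motions.
The outer layers follow the same equation with $L$ replaced by $1$.
The initial law $\gamma$ is that of the weights of $F^\sigma_L(\cdot\,;h_0)$.
Thus each hidden weight starts at its Stiefel value plus Gaussian noise of variance $\sigma^2/L$.
Let $f_t$ be the network at time $t$, let $\mu_t$ be the law of its weights given the sample and the initialization, and put $\beta=\eta/\sigma^2$.

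\begin{lemma}\label{lem:langevin}
Fix the initial matrices, and let $\gamma'$ be any law on the weights that does not depend on the sample.
Then $\mu_t\le e^\beta\gamma$ for all $t\ge0$, and
\[
\E\,\cR(f_t)\le\int\cR\,d\gamma'+\frac{\KL(\gamma'\|\gamma)}\beta+\sqrt{\frac\beta{2N}}+\exp\Bigl(\frac\beta2-te^{-\beta}\Bigr).
\]
\end{lemma}
\begin{proof}
In coordinates $\vartheta$ in which $\gamma$ is standard Gaussian, the dynamics is
$d\vartheta=-(\vartheta+\beta\nabla\widehat\cR)\,dt+\sqrt2\,d\widetilde B$.
Its potential is locally Lipschitz.
It is the reversible diffusion with Dirichlet form $\int\|\nabla\phi\|^2d\pi$, where $\pi=\mathcal Z^{-1}e^{-\beta\widehat\cR}\gamma$ is the Gibbs measure, and it does not explode because $\pi$ is finite~\cite{fukushima}.

The density $d\mu_t/d\pi$ evolves by the Markov semigroup and is initially at most $\mathcal Ze^\beta$.
This bound persists, so $\mu_t\le e^\beta\gamma$ and $\KL(\mu_t\|\gamma)\le\beta$.
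The entropy inequality and Hoeffding's lemma give, for every $\lambda>0$,
\[
\E\int(\cR-\widehat\cR)\,d\mu_t\le\frac\beta\lambda+\frac\lambda{8N}.
\]
The minimum of the right side is $\sqrt{\beta/(2N)}$.

Since $e^{-\beta}\le e^{-\beta\widehat\cR}\le1$, the Gaussian Poincar\'e inequality gives
$\operatorname{Var}_\pi\phi\le e^\beta\int\|\nabla\phi\|^2d\pi$, as in~\cite{holley}.
Also $\operatorname{Var}_\pi(d\gamma/d\pi)\le e^\beta$.
Therefore
\[
\int\widehat\cR\,d\mu_t\le\int\widehat\cR\,d\pi+\exp\bigl(\beta/2-te^{-\beta}\bigr).
\]
Finally, $\pi$ minimizes $\mu\mapsto\int\widehat\cR\,d\mu+\KL(\mu\|\gamma)/\beta$.
Compare with $\mu=\gamma'$ and average over the sample.
\end{proof}

The lemma is useful only if some law $\gamma'$ has small risk and relative entropy bounded in $L$.
Theorems~\ref{thm:limit} and~\ref{thm:universal} provide one.
Let $\cR^*$ be the infimum of $\cR$ over all ReLU networks with biases, of width at most $n-1$ and any depth.

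\begin{theorem}\label{thm:learn}
Let $n\ge3$ and $0\le\psi\le1$.
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending also on $\mathcal D$, $\psi$, and $\|h_0\|$, such that for all $L\ge2$, $N\ge1$, $\eta>0$, $\sigma\in(0,1]$, and $t\ge0$,
\begin{equation}\label{eq:learn}
\E\,\cR(f_t)\le\cR^*+\varepsilon+C_\varepsilon\Bigl(\frac1\eta+\sigma+L^{-1/(n+3)}\Bigr)+\sqrt{\frac\beta{2N}}+\exp\Bigl(\frac\beta2-te^{-\beta}\Bigr).
\end{equation}
The expectation is over the initialization, the sample, and the training noise.
If $n\ge d+k+1$, then $\cR^*$ is the Bayes risk, that is, the infimum of $\cR$ over all measurable functions.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:universal}, there is a deterministic $h$ with $\cR(F^0_\infty(\cdot\,;h))\le\cR^*+\varepsilon$.
Let $\gamma'$ be the law of the weights of $F_L^\sigma(\cdot\,;h)$.
It is a translate of $\gamma$.
Since $L\sum_\ell\|\int_{I_\ell}A\|^2\le\|A\|_{L^2}^2$,
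\[
\frac{\KL(\gamma'\|\gamma)}\beta\le\frac{\|h-h_0\|^2}{2\sigma^2\beta}=\frac{\|h-h_0\|^2}{2\eta}.
\]
Parts (i) and (iii) of Lemma~\ref{lem:moment} give $\|F_L^\sigma(x;h)-F_L^0(x;h)\|_2\le C_\varepsilon\sigma$ on $\cX$.
On $\Omega_L$, Theorem~\ref{thm:limit} then gives
\[
\int\cR\,d\gamma'\le\cR^*+\varepsilon+C_\varepsilon\bigl(\sigma+L^{-1/(n+3)}\bigr).
\]
Apply Lemma~\ref{lem:langevin} on $\Omega_L$.
The complement contributes at most $CL^{-2}$, and \eqref{eq:learn} follows.

Every measurable function on $\cX$ is a limit in probability of continuous functions, and $\psi$ is bounded and Lipschitz.
The last statement therefore follows from~\cite[Theorem~1]{hanin}.
\end{proof}

For a prescribed accuracy, one chooses $\eta$ and $\sigma$, and then $N$ and $t$.
The same choice works at every sufficiently large depth.
There is also a choice that does not use $\mathcal D$.
Take $\eta=N^{1/4}$, $\sigma=N^{-1/8}$, and $t\ge\beta e^\beta$.
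If $n\ge d+k+1$, the expected risk tends to the Bayes risk for every $\mathcal D$ and every sequence of depths $L_N\to\infty$, however fast it grows.

The following observation, based on the argument of Lu et al.~\cite{lu}, shows that the initialization is responsible for this.

\begin{proposition}\label{prop:he}
Suppose instead that the $W_\ell^0$ are independent and that their laws are invariant under sign changes of rows, as for He, Xavier, and Haar orthogonal initialization.
Then, for all $N$ and $t$, the dynamics \eqref{eq:langevin} satisfies
\[
\E\,\cR(f_t)\ge\cR(0)-e^\beta(1-2^{-n})^L .
\]
\end{proposition}
\begin{proof}
Adding Gaussian noise preserves the independence and the invariance.
At time $0$, each hidden layer therefore maps its input to zero with conditional probability at least $2^{-n}$.
For each $x$, the output is nonzero with probability at most $(1-2^{-n})^L$.
By Lemma~\ref{lem:langevin}, which holds for any initial matrices, training multiplies this probability by at most $e^\beta$.
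\end{proof}

\section{Conclusion}

Near its initialization, a deep plain ReLU network with Stiefel weights and fixed width is a discretization of a linear flow reflected in a Lorentz cone.
This flow can approximate every ReLU network that is narrower by one neuron.
Gradient descent with weight noise and large batches has a depth limit under the learning rate $\eta/L$.
For bounded losses and $n\ge d+k+1$, Langevin training approaches the Bayes risk with sample size and time independent of the depth.

The results have three main limitations.
By Remark~\ref{rem:rate}, uniform convergence is necessarily slow at large width, so the theorems do not give quantitative predictions for the experiments at width $64$ in~\cite{lkc}.
Theorem~\ref{thm:learn} concerns continuous time and is not an efficiency guarantee.
Finally, for gradient descent without noise, we have shown only that the iterates stay close to reflected flows.
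Proposition~\ref{prop:noise} rules out their almost sure convergence in general, and whether they converge in distribution is left open.

\begin{thebibliography}{99}
\bibitem{chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, D.~Duvenaud, Neural ordinary differential equations, NeurIPS, 2018.
\bibitem{thorpe} M.~Thorpe, Y.~van Gennip, Deep limits of residual neural networks, arXiv:1810.11741.
\bibitem{lilinshen} Q.~Li, T.~Lin, Z.~Shen, Deep learning via dynamical systems: An approximation perspective, arXiv:1912.10382.
\bibitem{marion} P.~Marion, Y.-H. Wu, M.~E. Sander, G.~Biau, Implicit regularization of deep residual networks towards neural ODEs, ICLR, 2024.
\bibitem{yang} G.~Yang, D.~Yu, C.~Zhu, S.~Hayou, Tensor Programs VI: Feature learning in infinite-depth neural networks, ICLR, 2024.
\bibitem{bordelon} B.~Bordelon, L.~Noci, M.~B. Li, B.~Hanin, C.~Pehlevan, Depthwise hyperparameter transfer in residual networks: Dynamics and scaling limit, ICLR, 2024.
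\bibitem{lu} L.~Lu, Y.~Shin, Y.~Su, G.~E. Karniadakis, Dying ReLU and initialization: Theory and numerical examples, Commun. Comput. Phys. 28 (2020) 1671--1706.
\bibitem{lkc} H.~Lee, T.~Kim, H.~Choi, Optimized weight initialization on the Stiefel manifold for deep ReLU neural networks, arXiv:2509.00362.
\bibitem{zhang} L.~Zhang, H.~Schaeffer, Forward stability of ResNet and its variants, arXiv:1811.09885.
\bibitem{lnr} M.~B. Li, M.~Nica, D.~M. Roy, The neural covariance SDE: Shaped infinite depth-and-width networks at initialization, NeurIPS, 2022.
\bibitem{hu} W.~Hu, L.~Xiao, J.~Pennington, Provable benefit of orthogonal initialization in optimizing deep linear networks, ICLR, 2020.
\bibitem{lcrn} J.~Lee, J.~Y. Choi, E.~K. Ryu, A.~No, Neural tangent kernel analysis of deep narrow neural networks, arXiv:2202.02981.
\bibitem{gubin} L.~G. Gubin, B.~T. Polyak, E.~V. Raik, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7 (1967) 1--24.
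\bibitem{nedic} A.~Nedi\'c, Random algorithms for convex minimization problems, Math. Program. 129 (2011) 225--253.
\bibitem{moreau} J.~J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977) 347--374.
\bibitem{tanaka} H.~Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Math. J. 9 (1979) 163--177.
\bibitem{slominski} L.~S{\l}omi\'nski, Euler's approximations of solutions of SDEs with reflecting boundary, Stochastic Process. Appl. 94 (2001) 317--337.
\bibitem{nesterov} Y.~Nesterov, V.~Spokoiny, Random gradient-free minimization of convex functions, Found. Comput. Math. 17 (2017) 527--566.
\bibitem{raginsky} M.~Raginsky, A.~Rakhlin, M.~Telgarsky, Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis, COLT, 2017.
\bibitem{suzuki} T.~Suzuki, Generalization bound of globally optimal non-convex neural network training: Transportation map estimation by infinite dimensional Langevin dynamics, NeurIPS, 2020.
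\bibitem{harel} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, D.~Soudry, Temperature is all you need for generalization in Langevin dynamics and other Markov processes, arXiv preprint, 2025.
\bibitem{hanin} B.~Hanin, M.~Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.
\bibitem{fukushima} M.~Fukushima, Y.~Oshima, M.~Takeda, Dirichlet Forms and Symmetric Markov Processes, 2nd ed., De Gruyter, 2011.
\bibitem{holley} R.~Holley, D.~Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, J. Stat. Phys. 46 (1987) 1159--1194.
\end{thebibliography}

\end{document}
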